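# Gaussian Process Bandits with Polylogarithmic-Time Posterior Updates via Multiscale Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) bandits choose actions from a posterior that costs $O(T^3)$ operations to maintain for $T$ rounds. The usual remedy is to compress it to $M$ points. This leaves a cost of order $M^2$ per update, and for Matérn kernels the standard guarantees let $M$ grow as a power of $T$. We prove that in any fixed dimension the full posterior can be maintained in polylogarithmic time. Our deterministic data structure inserts or deletes an observation, and returns the posterior mean and variance at any point to inverse-polynomial accuracy, in worst-case time $\operatorname{polylog}T$. It covers every Hölder isotropic kernel that is valid in all dimensions, including all Matérn kernels. The observations may lie anywhere and be chosen adaptively. In particular, GP regression and the marginal likelihood can be computed in near-linear time on arbitrary point sets. The key step is a screening inequality that holds for every design. As an application, we give a form of GP-UCB whose regret bound is within a factor $(1+\epsilon)^{3/2}$ of the dense algorithm's. For fixed $\epsilon$ it needs $O(T)+\tilde O(\gamma_T)$ time and $\tilde O(\gamma_T)$ memory, including the search over a continuous action set, where $\gamma_T$ is the maximum information gain.

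## 1 Introduction

Bayesian optimization looks for the maximum of an unknown function $f:\mathcal X\to\mathbb R$ from noisy evaluations. In round $t$ the learner picks $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\text{noise}$. Its performance against a maximizer $x^*$ is the regret

$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).\tag{1.1}$$

The standard belief model for $f$ is a Gaussian process. Actions that maximize an upper confidence bound (UCB) of the GP posterior have sublinear regret (Srinivas et al., 2012). The regret is $\tilde O(\sqrt T)$ when $f$ is drawn from a sufficiently smooth Matérn prior (Iwazaki, 2025; Takeno and Iwazaki, 2026). The obstacle to long horizons is computational: after $t$ observations, one update or one variance evaluation takes order $t^2$ operations.

Bedi et al. (2020) asked how much regret must be given up to reduce this cost. They keep an observation only if its conditional entropy passes a threshold $\epsilon$, which adds a term of order $T\sqrt{\beta_T\epsilon}$ to the regret bound, where $\beta_T$ is the exploration parameter. Nyström sketches (Calandriello et al., 2019, 2020) and repeated evaluation of a few points (Calandriello et al., 2022) lose only a constant factor in regret. They still work with a dense matrix of order $M=\tilde O(\gamma_T)$, and $\gamma_T$ is a power of $T$ for Matérn kernels. Polylogarithmically many features suffice for the squared exponential kernel with a fixed lengthscale (Mutný and Krause, 2018). For Matérn kernels, accurate inducing-point approximations can require polynomially many (Burt et al., 2020). Fitting independent GPs on a partition (Janz et al., 2020) is cheaper, but changes the belief.

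Numerical analysis offers a second route. In one dimension, Matérn kernels of half-integer smoothness admit exact linear-time inference (Hartikainen and Särkkä, 2010). In higher dimensions, hierarchical factorizations are fast (Ambikasaran et al., 2016) and can be updated locally (Minden et al., 2016), but their cost bounds assume that certain blocks have low rank. Angleitner et al. (2023) prove that the inverses of some radial kernel matrices have hierarchical approximations. The closest rigorous algorithms are the near-linear sparse Cholesky factorizations of Schäfer et al. (2021a,b). Their guarantees concern a fixed, sufficiently homogeneous point set and Green's functions of elliptic differential operators. Bandit data arrive one point at a time and cluster near the maximizer, so these guarantees do not apply.

We show that in fixed dimension fast updates require no compromise in the belief. Our contributions are as follows.

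- We maintain the full GP posterior, to inverse-polynomial accuracy, in worst-case polylogarithmic time per insertion, deletion or query, for arbitrary points (Theorem 3.1). To our knowledge, no such bound was known for any Matérn kernel in dimension two or more.
- We deduce near-linear algorithms for kernel linear systems and the marginal likelihood, with no assumption on the design (Corollary 3.2).
- We give a UCB algorithm that keeps the regret bound of dense GP-UCB up to a factor arbitrarily close to one. Beyond $O(1)$ work per round, its total time and memory are nearly linear in $\gamma_T$ on a continuous action set (Theorem 3.3).

## 2 Gaussian Process Bandits

**Gaussian Processes:** The action set $\mathcal X$ is $[0,1]^p$ or a finite subset of it. The prior has mean zero, and its kernel satisfies the following condition.

**Assumption 2.1.** There are a probability measure $\rho$ on $[0,\infty)$ and constants $\alpha\in(0,2]$, $\ell\in(0,1]$ such that, for all $x,x'\in\mathbb R^p$,

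$$\kappa(x,x')=\int e^{-s\|x-x'\|^2}\rho(ds),\qquad 1-\kappa(x,x')\le\big(\|x-x'\|/\ell\big)^\alpha.\tag{2.1}$$

By Schoenberg (1938), the first condition describes exactly the continuous, unit-variance isotropic kernels that are positive semidefinite in every dimension. The assumption covers the squared exponential, rational quadratic and powered exponential kernels, and the Matérn kernel of every smoothness $\nu>0$. For the Matérn kernel, $1/s$ has a gamma distribution with shape $\nu$. Separate lengthscales for the coordinates are handled by rescaling.

A *dictionary* $D$ is a list of triples $(x_a,y_a,\tau_a^2)$, $a=1,\dots,n$, each giving a location in $[0,1]^p$, an observation and its noise variance. Write $K=[\kappa(x_a,x_b)]$, $\Lambda=\operatorname{diag}(\tau_a^2)$ and $k(x)=[\kappa(x,x_a)]$. The posterior mean and variance are

$$\mu_D(x)=k(x)^\top(K+\Lambda)^{-1}y,\qquad \sigma_D^2(x)=1-k(x)^\top(K+\Lambda)^{-1}k(x).\tag{2.2}$$

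The marginal likelihood is determined by $\log\det(K+\Lambda)$ and

$$\Psi(D)=y^\top(K+\Lambda)^{-1}y.\tag{2.3}$$

In the bandit problem the noise variance is $\sigma^2>0$. We write $\mu_t,\sigma_t$ for the *dense* posterior, which uses all of the first $t$ observations.

We count operations on real numbers, and measure memory in stored numbers. The kernel is supplied through integrals $\int_S s^me^{-sr^2}\rho(ds)$ over bounded intervals $S$, at unit cost. Only polylogarithmically many of them are needed, and they do not depend on the data.

**Information Gain and Upper Confidence Bound:** The maximum information gain is

$$\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det(I+\sigma^{-2}K).$$

Given a nondecreasing sequence $\beta_t\ge1$, define

$$w_t(x)=\sqrt{\beta_t}\,\sigma_{t-1}(x),\qquad a_t(x)=\mu_{t-1}(x)+w_t(x).$$

GP-UCB maximizes $a_t$. When the confidence bounds hold, its regret in round $t$ is at most $2w_t(x_t)$. This gives $\mathbf{Reg}_T\le\sqrt{C_1T\beta_T\gamma_T}$ with $C_1=8/\log(1+\sigma^{-2})$ (Srinivas et al., 2012).

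**Action Selection:** Fast evaluation of $a_t$ does not by itself give fast maximization. We cover $\mathcal X$ by *cells*, and give each cell $Q$ a *key* $U(Q)$, an upper confidence bound computed at some earlier time. Only the cell with the largest key is examined. To *evaluate* $Q$ is to find $x\in Q$ and numbers $\hat u,\hat s$ with

$$\max_Q a_t\le\hat u\le a_t(x)+\tfrac\epsilon2w_t(x),\qquad \sigma_{t-1}(x)\le\hat s\le\tfrac32\sigma_{t-1}(x).\tag{2.4}$$

Lemma C.1 does this in polylogarithmic time. It also fixes the logarithmic depth $J'$ used below.

> **Algorithm 1: Lazy GP-UCB**, with horizon $T$ and parameter $\epsilon\in(0,1]$.
>
> Keep $D$, initially empty, in the data structure of Theorem 3.1. If $\mathcal X$ is finite, the cells are its points. Otherwise start with the single cell $[0,1]^p$. All keys start at $+\infty$. Repeat the following, where $t$ is the next round.
>
> 1. Take a cell $Q$ with the largest key and evaluate it, obtaining $x,\hat u,\hat s$.
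> 2. If $U(Q)>\hat u+\epsilon\sqrt{\beta_t}\,\hat s$, *reject*: set $U(Q)=\hat u$ and return to step 1.
> 3. Otherwise play $x$ for $m=\lceil\epsilon\sigma^2/\hat s^2\rceil$ rounds, stopping if the horizon is reached. Insert $(x,\bar y,\sigma^2/m)$ into $D$, where $\bar y$ is the average observation.
> 4. If $\mathcal X=[0,1]^p$, refine the cells. For $j=0,\dots,J'-1$ in turn, split each cell of side $2^{-j}$ whose center is within $3\sqrt p\,2^{-j}$ of $x$ into $2^p$ closed subcubes, which inherit its key.

**Remark 2.2.** Step 3 adds a dictionary entry only when it carries information of order $\epsilon$ or more, as in Bedi et al. (2020). Observations below the threshold are averaged instead of discarded, so at the start of each block (2.2) equals the dense posterior. This repetition rule is due to Calandriello et al. (2022). Lazy evaluation goes back to Minoux (1978), and Desautels et al. (2014) used it for GP variances.

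## 3 Decoupling Regret from Complexity

We first bound the cost of maintaining the belief. Unless stated otherwise, hidden constants depend only on $p$ and $\alpha$.

**Theorem 3.1 (Posterior complexity).** *Let Assumption 2.1 hold and let $H\ge\max\{2,1/\ell\}$. Consider dictionaries with*

$$n\le H,\qquad |y_a|\le H,\qquad \tau_a^2\ge1/H,\tag{3.1}$$

*and arbitrary locations in $[0,1]^p$. There is a deterministic data structure, initialized in time $(\log H)^{O(p)}$, that performs each of the following in worst-case time $O((\log H)^{16p+1})$:*

1. *insert or delete an entry of $D$;*
2. *given $x\in[0,1]^p$, return $\mu_D(x)$ and $\sigma_D^2(x)$ with error at most $1/H$;*
3. *return $\Psi(D)$ with error at most $1/H$.*

*It uses $O((n+1)(\log H)^{9p})$ memory. During the first $H$ updates it also maintains $\log\det(K+\Lambda)$ with error at most $1/H$.*

The sample size, the noise level, the lengthscale and the accuracy thus enter the cost of an operation only through their logarithms. Since the structure is deterministic, updates may depend on its earlier answers. It can serve any acquisition function built from the posterior mean and variance, including expected improvement.

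The proof is in Appendix B. We split the kernel into dyadic lengthscales and add them to the noise matrix one at a time, from fine to coarse. Suppose only lengthscales below $h$ have been added. Lemma B.1 shows that the inverse of the resulting matrix decays exponentially over distances $h\sqrt{\log H}$, *for every configuration of points*. The classical estimate for inverses of band matrices (Demko et al., 1984) has the square root of the condition number in place of $\sqrt{\log H}$, and that number can be polynomial in $H$. With the stronger decay, each scale can be added by small local computations, and a new observation affects only polylogarithmically many of them.

The exponential conjugation in Lemma B.1 is the method of Combes and Thomas (1973). Nested polynomial moments come from the fast multipole method (Greengard and Rokhlin, 1987). Gaussian inference by recursion over scales appears in Chou et al. (1994) and Katzfuss (2017), for models with a tree structure. What is new is the design-free decay estimate, and its use to run such a recursion locally for the original kernel.

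**Corollary 3.2 (Batch regression).** *Under the hypotheses of Theorem 3.1, all entries of $(K+\Lambda)^{-1}y$ and the log marginal likelihood can be computed with error at most $1/H$ in total time $n(\log H)^{O(p)}$.*

We now turn to regret. Fix a known bound $Y$ and consider the event

$$\mathcal E:\qquad |f(x)-\mu_{t-1}(x)|\le w_t(x)\ \text{ and }\ |y_t|\le Y\qquad\text{for all }x\in\mathcal X,\ t\le T.$$

Let $Z=\max\{2,T,T/\sigma^2,1/\ell,1/\epsilon,\beta_T,Y\}$, increased if necessary to $|\mathcal X|$ when $\mathcal X$ is finite. Let $M_T$ be the number of blocks played in step 3. It bounds the size of the dictionary.

**Theorem 3.3 (Regret of Lazy GP-UCB).** *Let Assumption 2.1 hold. On $\mathcal E$, Algorithm 1 satisfies*

$$f(x^*)-f(x_t)\le2(1+\epsilon)^{3/2}\sqrt{\beta_t}\,\sigma_{t-1}(x_t)\qquad\text{for all }t\le T,\tag{3.2}$$

$$\mathbf{Reg}_T\le(1+\epsilon)^{3/2}\sqrt{C_1T\beta_T\gamma_T},\qquad M_T\le\min\{T,\ 1+6\gamma_T/\epsilon\}.\tag{3.3}$$

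*Its total cost on $\mathcal E$, including action selection, is as follows.*

1. *(**Finite decision set**) The time is $O(T)+\epsilon^{-1}(M_T+|\mathcal X|)(\log Z)^{O(p)}$, and the memory is $O(|\mathcal X|)+M_T(\log Z)^{O(p)}$.*
2. *(**Continuous decision set**) For $\mathcal X=[0,1]^p$, the time is $O(T)+\epsilon^{-1}M_T(\log Z)^{O(p)}$, and the memory is $M_T(\log Z)^{O(p)}$.*

The proof is in Appendix C. Its main point is that each rejection shrinks the gap between a key and the maximum of $f$ on its cell by a fixed factor. No cell is therefore rejected more than $O(\epsilon^{-1}\log Z)$ times. The argument uses only $\mathcal E$, so it applies to Bayesian and frequentist confidence bounds alike. Table 1 compares the methods.

| Method | Belief | Points $M$ | Cost of a variance query | Regret bound relative to GP-UCB |
|---|---|---|---|---|
| Srinivas et al. (2012) | dense | $T$ | $O(T^2)$ | same |
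| Bedi et al. (2020) | subsampled | depends on $\epsilon$ | $O(M^2)$ | adds $T\sqrt{C_1\beta_T\epsilon}$ |
| Calandriello et al. (2019) | sketched | $\tilde O(\gamma_T)$ | $O(M^2)$ | constant factor |
| Calandriello et al. (2022) | dense | $O(\gamma_T)$ | $O(M^2)$ | constant factor |
| Algorithm 1 | dense, to error $1/\operatorname{poly}(T)$ | $O(\gamma_T/\epsilon)$ | $\operatorname{polylog}T$ | factor $(1+\epsilon)^{3/2}$ |

*Table 1: Regret and complexity at fixed noise level. The first four rows allow general kernels. The last requires Assumption 2.1 and fixed $p$.*

Inequality (3.2) involves the dense posterior variance. Refined analyses of GP-UCB that start from this inequality therefore carry over as well.

**Corollary 3.4.** *Fix the kernel, $p$, $\sigma$, $\epsilon$ and $\delta\in(0,1)$, and let hidden constants depend on them. Let $f\sim GP(0,\kappa)$ on $[0,1]^p$, with independent $\mathcal N(0,\sigma^2)$ noise. There are choices $\beta_t=O(\log 2t)$ and $Y=O(\sqrt{\log 2T})$ for which $\mathbb P(\mathcal E)\ge1-\delta$. With these choices and a Matérn kernel:*

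1. *If $\nu>1/2$, then on $\mathcal E$ Algorithm 1 uses $O(T)$ time and $\tilde O(T^{p/(2\nu+p)})$ memory.*
2. *If $\nu>2$, then with probability at least $1-2\delta$ it also has $\mathbf{Reg}_T=\tilde O(\sqrt T)$.*

The action chosen by Algorithm 1 need not maximize the current $a_t$. If a maximizer to inverse-polynomial accuracy is wanted, evaluating every cell provides one in time $M_T(\log Z)^{O(p)}$.

## 4 Conclusions

For the standard isotropic kernels in fixed dimension, the GP posterior can be maintained at polylogarithmic cost per observation, wherever the observations fall. As a result, the regret guarantee of GP-UCB is available in near-linear total time, with memory nearly linear in the information gain.

These results concern asymptotic complexity. The exponent $16p+1$ is large and has not been optimized, and we make no claim about practical speed. The kernel is fixed, so a change of hyperparameters requires a rebuild. Some restriction on the dimension is to be expected: under the strong exponential time hypothesis, high-accuracy Gaussian kernel regression needs nearly quadratic time in dimension $\omega(\log n)$ (Backurs et al., 2017). Reducing the exponent and treating nonstationary kernels remain open.

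# Appendix

## A Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|_\infty$ for the largest absolute entry. A matrix with at most $H$ rows and at most $H$ columns satisfies $\|X\|\le H|X|_\infty$. We use three elementary facts.

**(F1)** Let $g$ be holomorphic near the closed unit polydisc of $\mathbb C^k$, with $|g|\le b$ on it. By Cauchy's estimate, its Taylor coefficients at $0$ have modulus at most $b$. Summing geometric series, truncation to degree less than $q$ in each variable has error at most $k2^kb\,2^{-q}$ on $[-\frac12,\frac12]^k$.

**(F2)** Under (3.1), $\|(K+\Lambda)^{-1}\|\le H$ and $\|y\|^2\le H^3$. Hence $|\mu_D(x)|\le\|(K+\Lambda)^{-1}y\|_1\le H^3$.

**(F3)** We have $\sigma_t^2(x)\ge(1+t/\sigma^2)^{-1}$. Indeed, in the reproducing kernel Hilbert space, $\sigma_t^2(x)=\langle\kappa_x,V^{-1}\kappa_x\rangle$ with $V=I+\sigma^{-2}\sum_{i\le t}\kappa_{x_i}\otimes\kappa_{x_i}$. Here $\|\kappa_x\|=1$ and $\|V\|\le1+t/\sigma^2$.

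## B Proof of Theorem 3.1

We may increase $H$ to exceed any constant depending on $p$ and $\alpha$. Put $L=\log H$. Sections B.1–B.5 maintain the single number $\Psi(D)$, and Section B.6 recovers everything else from it.

### B.1 Screening for arbitrary designs

**Lemma B.1.** *Let $H\ge100$ and $s_0>0$. Let $\rho'$ be a measure of mass at most one on $[s_0,\infty)$, and set $K'_{ab}=\int e^{-s\|x_a-x_b\|^2}\rho'(ds)$. Under (3.1),*

$$\big|[(K'+\Lambda)^{-1}]_{ab}\big|\le2H\exp\big(-\sqrt{s_0/L}\;\|x_a-x_b\|\big).$$

*Proof.* Fix $\theta\in\mathbb R^p$ with $\|\theta\|^2=s_0/L$. Let $\Theta=\operatorname{diag}(e^{\theta\cdot x_a})$ and $K_\theta=\Theta K'\Theta^{-1}$. For $\omega\sim\mathcal N(0,2sI)$, completing the square gives

$$e^{-s\|z\|^2+\theta\cdot z}=e^{\|\theta\|^2/(4s)}\;\mathbb E\,e^{i\omega\cdot(z-\theta/(2s))}.$$

For a real vector $v$ put $\hat v(\omega)=\sum_av_ae^{i\omega\cdot x_a}$. Substituting $z=x_a-x_b$, summing, and taking real parts, we obtain

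$$v^\top K_\theta v=\int e^{\|\theta\|^2/(4s)}\;\mathbb E\Big[\cos\Big(\frac{\omega\cdot\theta}{2s}\Big)|\hat v(\omega)|^2\Big]\rho'(ds).$$

The argument of the cosine is a centered Gaussian of variance $\|\theta\|^2/(2s)\le1/(2L)$. The cosine is therefore negative with probability at most $2e^{-\pi^2L/4}$. Also $|\hat v(\omega)|^2\le H\|v\|^2$. Since $H\ge100$,

$$v^\top K_\theta v\ge-2e^{1/(4L)}H^{1-\pi^2/4}\|v\|^2\ge-\frac{\|v\|^2}{2H}.$$

Thus $v^\top(K_\theta+\Lambda)v\ge\|v\|^2/(2H)$ for all real $v$, which implies $\|(K_\theta+\Lambda)^{-1}\|\le2H$. As $\Lambda$ is diagonal, this inverse equals $\Theta(K'+\Lambda)^{-1}\Theta^{-1}$. Its $(a,b)$ entry is $e^{\theta\cdot(x_a-x_b)}[(K'+\Lambda)^{-1}]_{ab}$. Choose $\theta$ in the direction of $x_a-x_b$. ∎

### B.2 Scales and features

Set

$$J=\lceil(1+9/\alpha)\log_2H\rceil,\quad \eta=H^{-13(J+2)},\quad q=\lceil\log_2(H/\eta)\rceil,\quad R=\lceil2\sqrt L\log(2H/\eta)\rceil.$$

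Then $J=O(L)$, $q=O(L^2)$ and $R=O(L^{5/2})$. We assume $H$ is large enough that

$$H\ge\max\{100,\ 2p\,4^pe^{4p},\ (4R+1)^p(q^p+1)\}.\tag{B.1}$$

**Scales.** Let $S_0=[0,1]$ and $S_j=(4^{j-1},4^j]$ for $1\le j\le J$. Let $\kappa_j$ be the integral in (2.1) restricted to $S_j$, and let $K_j\succeq0$ be its Gram matrix. Define

$$A_{J+1}=\Lambda,\qquad A_j=A_{j+1}+K_j\quad(0\le j\le J).$$

Each $A_j\succeq I/H$. Applying (2.1) at distance $2^{-J}$ gives

$$(1-e^{-1})\,\rho\big((4^J,\infty)\big)\le(2^{-J}H)^\alpha\le H^{-9}.$$

So $\|K+\Lambda-A_0\|\le2H^{-8}$. By the resolvent identity and (F2),

$$|\Psi(D)-y^\top A_0^{-1}y|\le2H^{-3}.\tag{B.2}$$

**Boxes.** At level $j$, partition $[0,1]^p$ into dyadic boxes of side $2^{-j}$, assigning boundary points so that the partitions are nested. For boxes of one level, $|B-B'|$ denotes the $\ell_\infty$ distance between their integer indices. A box is *occupied* if it contains a dictionary point.

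Suppose $x_a\in B$ and $x_b\in B'$ at level $j$, with $|B-B'|>R$. Then $j\ge1$ and $\|x_a-x_b\|\ge R2^{-j}$. Lemma B.1 with $s_0=4^{j-1}$, and the definition of $\kappa_j$, give

$$|[A_j^{-1}]_{ab}|\le2He^{-R/(2\sqrt L)}\le\eta,\qquad [K_j]_{ab}\le e^{-R^2/4}\le\eta.\tag{B.3}$$

**Features.** A point $x$ in a level-$j$ box $B$ with center $c_B$ has local coordinates $u=2^j(x-c_B)\in[-\frac12,\frac12]^p$. Define an $n\times(q^p+1)$ matrix $\Phi_B$ as follows. Row $a$ is zero unless $x_a\in B$. In that case it lists the monomials in the local coordinates of $x_a$ of degree less than $q$ in each variable, followed by the *label feature* $y_a/H$. All entries lie in $[-1,1]$.

Each local coordinate of a parent box equals $u_i/2\pm1/4$ in terms of that of a child. Hence

$$\Phi_B=\sum_{b\text{ child of }B}\Phi_bW_b.\tag{B.4}$$

Here $W_b$ depends only on the position of $b$ in $B$, and leaves the label feature unchanged. Each of its columns has $\ell_1$ norm at most one.

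**Kernel coefficients.** For level-$j$ boxes $B,B'$, consider $\kappa_j(c_B+2^{-j}u,\ c_{B'}+2^{-j}v)$ as a function of $(u,v)$. It is entire. Its modulus on the unit polydisc is at most $e^{4p}$, because $s\le4^j$ and

$$\Big|e^{-s\sum_iz_i^2}\Big|=e^{-s(\|\operatorname{Re}z\|^2-\|\operatorname{Im}z\|^2)}.\tag{B.5}$$

Let $C_j[B,B']$ be the matrix of its Taylor coefficients of degree less than $q$ in each variable, with a zero row and column for the label feature. By (F1) and (B.1), $|C_j[B,B']|_\infty\le e^{4p}$, and

$$\big|[\Phi_BC_j[B,B']\Phi_{B'}^\top]_{ab}-[K_j]_{ab}\big|\le\eta\qquad(x_a\in B,\ x_b\in B').\tag{B.6}$$

The matrix $C_j[B,B']$ depends only on $j$ and the offset between the boxes. Its entries are linear combinations of the integrals $\int_{S_j}s^me^{-s\|c_B-c_{B'}\|^2}\rho(ds)$ with $m\le2pq$. We tabulate it for all offsets up to $4R$, together with the matrices $W_b$, in time $L^{O(p)}$.

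### B.3 The stored tables

For level-$j$ boxes define

$$F_j[B',B]=\Phi_{B'}^\top A_{j+1}^{-1}\Phi_B,\qquad G_j[B',B]=\Phi_{B'}^\top A_j^{-1}\Phi_B.$$

Level $0$ has a single box, and the label–label entry of $G_0$ is $H^{-2}y^\top A_0^{-1}y$. We define approximations $\tilde F_j,\tilde G_j$ for $j=J,\dots,0$ by three rules.

**(R1)** $\tilde F_J=F_J$. Since $A_{J+1}=\Lambda$, this matrix is block diagonal, and each dictionary entry contributes one rank-one term to one block.

**(R2)** For $j<J$,

$$\tilde F_j[B',B]=\sum_{b'\text{ child of }B'}\ \sum_{b\text{ child of }B}W_{b'}^\top\,\tilde G_{j+1}[b',b]\,W_b.$$

**(R3)** For an occupied box $B$, let $N(B)$ be the set of occupied boxes within distance $2R$ of it. Let $\tilde F$ and $C$ be the restrictions of $\tilde F_j$ and $C_j$ to $N(B)\times N(B)$. For occupied $B'$ with $|B'-B|\le R$, define $\tilde G_j[B',B]$ as the $(B',B)$ block of

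$$(I+\tilde FC)^{-1}\tilde F.$$

We call these blocks *column $B$*. All remaining blocks of $\tilde G_j$ are zero.

The data structure stores the number of points in each occupied box, the nonzero blocks of $F_J$, and the columns of each $\tilde G_j$. These are functions of the current dictionary alone, so their errors do not accumulate over updates.

### B.4 Accuracy

**Lemma B.2.** *Every inverse in (R3) exists, and $e_j:=|\tilde G_j-G_j|_\infty\le H^{13(J+1-j)}\eta$ for $0\le j\le J$.*

*Proof.* Set $e_{J+1}=0$ and use downward induction. The induction hypothesis gives $e_{j+1}\le H^{-13}$. By (B.4), the exact tables satisfy (R2). The bound on the columns of $W_b$ then gives

$$|\tilde F_j-F_j|_\infty\le4^pe_{j+1}\le He_{j+1}.\tag{B.7}$$

Blocks involving an unoccupied box vanish in both $G_j$ and $\tilde G_j$. If $|B'-B|>R$, then (B.3) gives $|G_j[B',B]|_\infty\le H^2\eta$. It remains to treat the blocks in a column $B$.

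Let $\Phi$ consist of the matrices $\Phi_{B'}$, $B'\in N(B)$, placed side by side. Let $P$ be the coordinate projection onto the dictionary points in these boxes. Define

$$\hat K=\Phi C\Phi^\top,\qquad \hat A=A_{j+1}+\hat K,\qquad F=\Phi^\top A_{j+1}^{-1}\Phi.$$

By (B.1), these matrices have at most $H$ rows and columns. So $\|\Phi\|\le H$ and $\|C\|\le H^2$. By (B.6), $\|\hat K-PK_jP\|\le H\eta\le1/(2H)$. Since $A_{j+1}+PK_jP\succeq I/H$, the matrix $\hat A$ is invertible and $\|\hat A^{-1}\|\le2H$. Put $\hat G=\Phi^\top\hat A^{-1}\Phi$, so that $\|\hat G\|\le2H^3$.

*Step 1: $\hat G$ is close to $G_j$ in column $B$.* Let $\phi$ be a column of $\Phi_B$ and let $z=A_j^{-1}\phi$. Then $|z|_\infty\le H^2$ and

$$\hat A^{-1}\phi-z=\hat A^{-1}(K_j-\hat K)z.$$

Call an index $b$ *near* if the box of $x_b$ is within distance $R$ of $B$.

- If $b$ is near, then $|[K_j-\hat K]_{ab}|\le\eta$ for every $a$. When the box of $x_a$ is in $N(B)$, this is (B.6). Otherwise $\hat K_{ab}=0$ and the two boxes are more than $R$ apart, so (B.3) applies.
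- If $b$ is not near, then $|z_b|\le H\eta$ by (B.3), while $|[K_j-\hat K]_{ab}|\le1$.

Hence $|(K_j-\hat K)z|_\infty\le2H^3\eta$. For any column $\phi'$ of $\Phi$,

$$|\phi'^\top\hat A^{-1}\phi-\phi'^\top A_j^{-1}\phi|\le\sqrt H\cdot2H\cdot\sqrt H\cdot2H^3\eta=4H^5\eta.\tag{B.8}$$

*Step 2: (R3) computes $\hat G$ stably.* Multiply the identity $A_{j+1}^{-1}=\hat A^{-1}+A_{j+1}^{-1}\hat K\hat A^{-1}$ by $\Phi^\top$ on the left and $\Phi$ on the right. This gives $F=(I+FC)\hat G$, and therefore

$$(I+FC)(I-\hat GC)=I.$$

So $I+FC$ is invertible, with inverse of norm at most $3H^5$.

Write $\tilde F=F+E$. By (B.7), $\|E\|\le H^2e_{j+1}$, and so $3H^5\|EC\|\le3H^{-4}\le1/2$. Thus $I+\tilde FC$ is invertible, with inverse of norm at most $6H^5$. Using $F=(I+FC)\hat G$ again,

$$(I+\tilde FC)^{-1}\tilde F-\hat G=(I+\tilde FC)^{-1}E\,(I-C\hat G).$$

The norm of this matrix is at most $6H^5\cdot H^2e_{j+1}\cdot3H^5=18H^{12}e_{j+1}$.

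Combining the two steps,

$$e_j\le18H^{12}e_{j+1}+4H^5\eta\le H^{13}\max\{e_{j+1},\eta\},$$

which completes the induction. ∎

We report $H^2$ times the label–label entry of $\tilde G_0$. By Lemma B.2 and (B.2), it differs from $\Psi(D)$ by at most $H^{-11}+2H^{-3}\le1/H$.

### B.5 Cost of an update

**Lemma B.3.** *Let $B_j(x)$ be the level-$j$ box containing $x$. Inserting or deleting an entry at $x$ can change column $B$ of $\tilde G_j$ only if $|B-B_j(x)|\le4R$.*

*Proof.* Use downward induction on $j$. We first check that $\tilde F_j[B',B'']$ can change only if $|B''-B_j(x)|\le2R$. For $j=J$ this follows from (R1). For $j<J$, a change requires a child of $B''$ within distance $4R$ of $B_{j+1}(x)$. Their parents are then within distance $2R$.

Column $B$ depends only on the occupancy of the boxes within distance $2R$ of $B$, and on the blocks of $\tilde F_j$ among those boxes. Only $B_j(x)$ can change occupancy. The triangle inequality gives the claim. ∎

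An update adjusts the counts and one block of $F_J$. It then recomputes, creates or removes the columns named in Lemma B.3, from level $J$ to level $0$. There are $O(JR^p)=O(L^{5p/2+1})$ such columns.

Each column requires forming and solving a linear system of order $O((Rq)^p)=O(L^{9p/2})$, which takes $O(L^{27p/2})$ operations. Looking up the blocks in balanced search trees costs less. The total is $O(L^{16p+1})$.

There are at most $n(J+1)$ occupied boxes, each storing $O(R^pq^{2p})=O(L^{13p/2})$ numbers. The coefficient table and the workspace take $O(L^{9p})$. This gives the memory bound.

### B.6 Mean, variance and determinant

Run the construction with $H^7$ in place of $H$, which changes the costs by a constant factor. To query $x$, temporarily insert $(x,\lambda,1)$ for each $\lambda\in\{-1,0,1\}$. By the Schur complement formula, the resulting quadratic form is

$$\Psi_\lambda=\Psi(D)+\frac{(\lambda-\mu_D(x))^2}{v},\qquad v=1+\sigma_D^2(x)\in[1,2].$$

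Therefore

$$\frac1v=\frac{\Psi_1+\Psi_{-1}-2\Psi_0}2,\qquad \frac{\mu_D(x)}v=\frac{\Psi_{-1}-\Psi_1}4.$$

Each $\Psi_\lambda$ is known to within $H^{-7}$. We obtain $v$, and hence $\sigma_D^2(x)$, to within $9H^{-7}$, and we clip the variance estimate at zero. By (F2), we obtain $\mu_D(x)$ to within $9H^{-4}+2H^{-7}\le1/H$.

Inserting $(x,y,\tau^2)$ increases $\log\det(K+\Lambda)$ by $\log(\tau^2+\sigma_D^2(x))$, where $D$ is the dictionary without that entry. A deletion reverses this. One query computes the increment to within $9H^{-6}$, so the error after $H$ updates is at most $1/H$. This proves Theorem 3.1. ∎

### B.7 Proof of Corollary 3.2

Use the structure with parameter $2H$ and insert the $n$ entries. This gives $\Psi(D)$ and the log determinant, and hence the log marginal likelihood. Entry $a$ of $(K+\Lambda)^{-1}y$ is one quarter of the difference between the values of $\Psi$ with $y_a$ replaced by $y_a+1$ and by $y_a-1$. Each entry thus takes $O(1)$ further updates. ∎

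## C Proof of Theorem 3.3

Work on $\mathcal E$. The dictionary satisfies (3.1) with $Z$ in place of $H$, and (F3) gives $\sigma_{t-1}^2\ge1/(2Z)$. We run the data structure with $H=Z^c$, for a sufficiently large constant $c$.

### C.1 Evaluating a cell

**Lemma C.1.** *There is $J'=O(\log Z)$ such that every cell can be evaluated, in the sense of (2.4), in time $(\log Z)^{O(p)}$. For $\mathcal X=[0,1]^p$, the algorithm creates $O(M_T\log Z)$ cells in total.*

*Proof.* Put $\xi=Z^{-2}/20$, so that $4\xi\le\epsilon w_t(x)/2$ for all $x$. It suffices to find $x$ and $\hat u$ with $\max_Qa_t\le\hat u\le a_t(x)+4\xi$. One further query then gives $\hat s$, by the lower bound on the variance.

By (2.1), $\|\kappa_x-\kappa_{x'}\|\le\sqrt2(Z\|x-x'\|)^{\alpha/2}$. This quantity bounds both $|\kappa(x,x_a)-\kappa(x',x_a)|$ and $|\sigma_{t-1}(x)-\sigma_{t-1}(x')|$. By (F2),

$$|a_t(x)-a_t(x')|\le\sqrt2\,(Z^3+Z)\,(Z\|x-x'\|)^{\alpha/2}.$$

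Choose $J'=O(\log Z)$ so that the right side is at most $\xi$ within any cube of side $2^{-J'}$. If $Q$ is such a cube or a single point, let $x$ be its center. Estimate $a_t(x)$ to within $\xi$, and add $2\xi$ to obtain $\hat u$.

Every other cell has a side $h>2^{-J'}$, and its center $c_Q$ is more than $3\sqrt p\,h$ from all dictionary points. Step 4 enforces this for each new point. It persists under later splits, because a child's center is only $\sqrt p\,h/4$ from its parent's.

For complex $u$ near the unit polydisc, $z=c_Q+hu-x_a$ then satisfies $\|\operatorname{Re}z\|>\|\operatorname{Im}z\|$. By (B.5), $\kappa(c_Q+hu,x_a)$ is holomorphic there, with modulus at most one. By (2.2) and (F2), $\mu_{t-1}$ and $\sigma_{t-1}^2$ extend holomorphically, with modulus at most $Z^3$.

Query both functions on the tensor grid of $q'$ Chebyshev nodes per coordinate in $Q$, and interpolate to get polynomials $P_1$ and $P_2$. The Lebesgue constant of this grid is at most $(q')^p$. By (F1), the uniform error on $Q$ is

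$$O\big((q')^p(Z^32^{-q'}+1/H)\big).$$

For suitable $q'=O(\log Z)$ and $c$, we therefore have $P_2>0$ on $Q$, and $\tilde a=P_1+\sqrt{\beta_tP_2}$ is within $\xi$ of $a_t$ on $Q$.

A subcube contains a point with $\tilde a\ge v$ exactly when the system

$$x\in\text{subcube},\qquad \zeta^2\le\beta_tP_2(x),\qquad P_1(x)+\zeta\ge v$$

has a real solution $(x,\zeta)$. Solvability of $m$ polynomial inequalities of degree at most $d$ in $k$ real variables can be decided in $(md)^{O(k)}$ operations (Renegar, 1992, Theorem 1.1). Here this is $(\log Z)^{O(p)}$.

With $O(\log Z)$ such tests, bisection finds $v$ with $v\le\max_Q\tilde a\le v+\xi$. With $O(\log Z)$ more, it finds a subcube of side $2^{-J'}$ containing a point where $\tilde a\ge v$. Return its center $x$ and $\hat u=v+2\xi$. Then $\max_Qa_t\le\hat u$ and $a_t(x)\ge v-2\xi$, as required.

Finally, each dictionary point causes $O(1)$ splits at each of the $J'$ levels. This bounds the number of cells. ∎

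### C.2 Regret and dictionary size

On $\mathcal E$, every key satisfies $U(Q)\ge\sup_Qf$. This holds initially, passes to subcells, and is preserved by a rejection because $\hat u\ge\max_Qa_t\ge\sup_Qf$. The largest key is therefore at least $f(x^*)$.

If $x$ is accepted in round $t$, then (2.4) and $\mathcal E$ give

$$f(x^*)\le\hat u+\epsilon\sqrt{\beta_t}\,\hat s\le a_t(x)+2\epsilon w_t(x)\le f(x)+2(1+\epsilon)w_t(x).$$

For $0\le i<m$ we have $i\,\sigma_{t-1}^2(x)/\sigma^2\le\epsilon$. So after $i$ repetitions,

$$\sigma_{t-1+i}^2(x)=\frac{\sigma_{t-1}^2(x)}{1+i\,\sigma_{t-1}^2(x)/\sigma^2}\ge\frac{\sigma_{t-1}^2(x)}{1+\epsilon}.$$

Since $\beta_t$ is nondecreasing, (3.2) follows in every round of the block.

As in Srinivas et al. (2012), the chain rule for determinants gives

$$\sum_{t=1}^T\tfrac12\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)\le\gamma_T.\tag{C.1}$$

Concavity of the logarithm and $\sigma_{t-1}^2\le1$ then yield $4\sum_t\sigma_{t-1}^2(x_t)\le C_1\gamma_T$. Summing (3.2) and applying Cauchy–Schwarz proves the regret bound in (3.3).

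A completed block contributes

$$\tfrac12\log\big(1+m\,\sigma_{t-1}^2(x)/\sigma^2\big)\ge\tfrac12\log(1+4\epsilon/9)\ge\epsilon/6$$

to (C.1). At most one block is incomplete, so $M_T\le1+6\gamma_T/\epsilon$. Each block uses at least one round, so $M_T\le T$.

### C.3 Running time

**Lemma C.2.** *On $\mathcal E$, each cell is rejected $O(\epsilon^{-1}\log Z)$ times.*

*Proof.* Let $g$ and $g'$ be the values of $U(Q)-\sup_Qf$ before and after a rejection. By (2.4) and $\mathcal E$,

$$0\le g'\le\hat u-f(x)\le\tfrac52w_t(x).$$

The rejection rule gives $g-g'>\epsilon w_t(x)$. Hence

$$g'\le\tfrac52\sqrt Z,\qquad g>(1+\tfrac25\epsilon)\,g',\qquad g>\epsilon(2Z)^{-1/2}.$$

The key of a given cell changes only at rejections. After the first one, the gap is at most $\frac52\sqrt Z$. Each later rejection divides it by at least $1+\frac25\epsilon$, and can occur only while it exceeds $\epsilon(2Z)^{-1/2}$. ∎

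There are $M_T$ accepted evaluations. The number of cells is $|\mathcal X|$ in the finite case and $O(M_T\log Z)$ in the continuous case, so Lemma C.2 bounds the number of rejected evaluations.

Keep the cells in search trees ordered by key and by position. By Theorem 3.1 and Lemma C.1, each evaluation, insertion and refinement costs $(\log Z)^{O(p)}$. Averaging the observations costs $O(1)$ per round. Adding these terms gives both time bounds. The memory consists of the data structure, the cells and a polylogarithmic workspace. This proves Theorem 3.3. ∎

### C.4 Proof of Corollary 3.4

Let the algorithm continue arbitrarily if some $|y_t|$ exceeds $Y$. Given the first $t-1$ rounds, $(f-\mu_{t-1})/\sigma_{t-1}$ is a centered Gaussian process of unit variance. By (2.1) and (F3), its canonical distance is at most

$$2\sqrt{2(1+t/\sigma^2)}\,\big(\|x-x'\|/\ell\big)^{\alpha/2}.$$

Dudley's entropy bound shows that the expected supremum of its absolute value is at most $c_0\sqrt{\log2t}$, for a constant $c_0$. By Gaussian concentration, this supremum exceeds

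$$\sqrt{\beta_t}:=c_0\sqrt{\log2t}+\sqrt{2\log(4t^2/\delta)}$$

with probability at most $\delta/(4t^2)$. So the confidence bounds hold for all $t$ with probability at least $1-\delta/2$. They include $|f|\le\sqrt{\beta_1}$. Taking $Y=\sqrt{\beta_1}+\sigma\sqrt{2\log(4T/\delta)}$ and a union bound over the noise gives $\mathbb P(\mathcal E)\ge1-\delta$.

For $\nu>1/2$ we have $\gamma_T=\tilde O(T^{p/(2\nu+p)})$ (Vakili et al., 2021; Iwazaki, 2025). Since $\log Z=O(\log 2T)$, statement 1 follows from Theorem 3.3.

For statement 2 we use Lemma 3.4 of Takeno and Iwazaki (2026). For a Matérn prior with $\nu>2$, it applies on a set of sample paths of probability at least $1-\delta$. It gives regret $\tilde O(\sqrt T)$ for any action sequence satisfying

$$f(x^*)-f(x_t)\le2\sqrt{\beta_t'}\,\sigma_{t-1}(x_t)+t^{-2}\quad\text{for all }t,$$

where $\beta'_t=O(\log t)$ is increasing. Extend our sequence beyond round $T$ by exact GP-UCB. By (3.2) and the confidence bounds above, the condition holds with $\beta_t'=(1+\epsilon)^3\beta_t$. A union bound completes the proof. ∎
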